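# Learning Directed Acyclic Graphs with Arbitrary Hubs in Polynomial Time from a Slightly Noisy Causal Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding the highest-scoring directed acyclic graph (DAG) is NP-hard even when nodes have few parents. We show that imperfect prior knowledge of causal pathways can remove this obstacle, with no restriction on which arcs are allowed or on how many children a node has. The prior is a table stating, for each ordered pair of nodes, whether the first is an ancestor of the second in the true DAG. Its entries are wrong independently, with probability at most $(2d)^{-C}$, where $d$ bounds the number of parents and $C$ is a large absolute constant. For any decomposable score under which the true DAG is optimal, uniquely up to Markov equivalence, we recover its equivalence class with high probability in time polynomial in the number of candidate parent sets. The exponent does not depend on $d$, and faithfulness is not assumed. We also cover a true DAG that is only nearly optimal, provided each true parent set ranks among the best few that avoid descendants. At a correspondingly smaller error rate, we then compute lists that contain all true parent sets, and only parent sets of DAGs that score nearly as well as the true one.

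**MSC2020:** Primary 62H22; secondary 62F15, 62D20, 68Q25.

**Keywords:** Directed Acyclic Graphs, Structure Learning, Causal Priors, Hubs, Algorithms with Predictions.

## 1 Introduction

Bayesian networks (BNs) and causal networks are commonly learned by maximising a score over directed acyclic graphs (DAGs). This problem is NP-hard with two parents per node (Chickering, 1996), and unlimited data do not make it easy (Chickering et al., 2004). Exact dynamic programming takes exponential time (Koivisto and Sood, 2004). Polynomial algorithms for general scores need strong restrictions on the *superstructure*, the graph of the arcs that the search may use (Ordyniak and Szeider, 2013; Ganian and Korchemna, 2021).

Prior knowledge offers another route. Borboudakis and Tsamardinos (2013) placed priors on the existence of directed paths. Scutari et al. (2026) argued that a prior should describe how interventions propagate, and built their local-global energy (LGE) prior on this principle. In their simulations, a partly wrong prior still improves the DAGs returned by tabu search. Their theory bounds the prior mass of the true DAG and the data needed to overturn a wrong prior, but it does not say whether any efficient search will find that DAG. Their application, a network organised around a few transcription factors, also shows that an answer should allow for *hubs*: nodes with very many children.

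Existing results on imperfect advice do not provide one. Building on Braverman and Mossel (2008), Bampis et al. (2025) solve several NP-hard ordering problems exactly from noisy comparisons, at any error rate bounded away from $1/2$. This is the closest earlier result. However, it needs advice on every pair, generated from a single total order. Causal knowledge is a partial order, in which almost all pairs may be incomparable. For constraint satisfaction, advice is known to improve approximation ratios (Cohen-Addad et al., 2024; Ghoshal et al., 2024) and super-polynomial running times (Attias et al., 2025). In causal discovery, Choo et al. (2023) use advice to save interventions when the equivalence class is known, and Harviainen et al. (2026) give exponential-time algorithms for an unreliable independence oracle.

We prove that a table of ancestral relations with independent errors, at a small rate that does not depend on the number of nodes, makes the problem tractable (Theorem 3.1). The superstructure may be complete, the out-degrees are arbitrary, and the score may be any decomposable one under which the true DAG is nearly optimal in the sense of Section 2. Our contributions are this theorem; exact *maximum a posteriori* (MAP) learning when the true DAG is the optimum, unique up to equivalence (Section 4.1); simultaneous uncertainty statements on adjustment sets when it need not be (Section 4.2); and a fixed-parameter guarantee for prior DAGs with arbitrary errors (Section 4.3). Section 5 discusses what remains open. All proofs are in the Supplementary Material.

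## 2 Background and Notation

Here we describe the learning problem, the prior information, and the two conditions that connect the score to the true DAG.

Let $V$ be a set of $N\geqslant2$ nodes. Each $v\in V$ has a family $\mathcal C_v$ of *candidate* parent sets, which are subsets of $V\setminus\{v\}$ of size at most $d$, with $1\leqslant d\leqslant N$. All such subsets may be candidates. Write $M=\sum_v|\mathcal C_v|$. We only consider DAGs $\mathcal G$ whose parent sets $\Pi_v(\mathcal G)$ are candidates, and we score them by

$$f(\mathcal G)=\sum_{v\in V}f_v(\Pi_v(\mathcal G)).$$

The $M$ local scores are arbitrary numbers given as input, and an arithmetic operation on them counts as one step. This form includes BIC and the usual log marginal likelihoods. It also includes the log posterior under LGE, because the Structural Hamming Distance to a fixed DAG is a constant plus a sum over arcs, and the Structural Intervention Distance is a sum over parent sets (Scutari et al., 2026). Two DAGs are *$L$-close* if their parent sets differ at no more than $L$ nodes.

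Let $\mathcal G_T$ be the true DAG, with parent sets $\Pi_v$. Descendants always refer to $\mathcal G_T$. Set $R(x,y)=1$ if $y\neq x$ is a descendant of $x$, and $R(x,y)=0$ otherwise. A *causal prior with error rate $p$* is a random binary table $Y$ with independent entries such that

$$\operatorname{P}\{Y(x,y)\neq R(x,y)\}\leqslant p\qquad\text{for all }x,y\in V.$$

The individual error probabilities may be different and unknown. The table need not be transitive or acyclic, and it may contain about $pN^2$ errors. The scores are treated as fixed, so with random data this assumption is conditional on the data.

Fix an integer $1\leqslant h\leqslant M$, a slack $\Gamma\geqslant0$ and a failure probability $\delta\in(0,1)$. Let

$$Q=2dh,\qquad L=1+\left\lceil\frac{\log(N/\delta)}{\log Q}\right\rceil,\qquad\text{so that}\qquad \frac N\delta\leqslant Q^L\leqslant\frac{Q^2N}{\delta}.\tag{1}$$

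Our conditions are the following.

- **(A1)** For each $v$, at most $h$ candidates contain no descendant of $v$ and score at least $f_v(\Pi_v)$.
- **(A2)** No DAG that is $L$-close to $\mathcal G_T$ scores more than $f(\mathcal G_T)+\Gamma$.

Condition (A1) says that variable selection among the non-descendants would rank the true parents in its top $h$. Any number of candidates that contain descendants may score better. If $\mathcal G_T$ is the unique optimum, both conditions hold with $h=1$ and $\Gamma=0$.

## 3 Proposal: Learning Through a Refereed Game

Call a candidate *plausible* for $v$ if it is the parent set of $v$ in a DAG that is $L$-close to $\mathcal G_T$ and scores at least $f(\mathcal G_T)-\Gamma$.

**Theorem 3.1.** *There are an absolute constant $C$ and a randomised algorithm with the following property. Its input is the local scores, $h$, $\Gamma$, $\delta$, and a causal prior with error rate $p\leqslant(2dh)^{-C}$. It runs in time $(M/\delta)^{O(1)}$, with an absolute exponent, and returns lists $\Lambda_v\subseteq\mathcal C_v$. If (A1) and (A2) hold, then with probability at least $1-\delta$, simultaneously for all $v$:*

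1. *$\Lambda_v$ contains the true parent set $\Pi_v$;*
2. *every member of $\Lambda_v$ is plausible for $v$.*

*Proof.* See Appendix C.

Reading the parents directly from $Y$ fails even for one node. Up to about $N^d$ candidates may outscore $\Pi_v$, each containing a descendant, and a fraction of order $p$ of them may appear to contain none. Moreover, one arc at a hub can affect arbitrarily many causal relations, so the errors do not separate into small independent regions.

Instead, we let two players defend competing parent sets. They disclose their DAGs on at most $L$ nodes, and each new node produces a causal relation on which they disagree. The table $Y$ settles these disputes by majority. This works only if the game has few positions: otherwise it is expensive to solve, and a lying player can steer the disputes towards the errors of $Y$. Sections 3.1 and 3.2 reduce the number of positions to $Q^{O(L)}$, and Section 3.3 defines the game.

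Throughout, ties and arbitrary choices in the algorithm are resolved by fixed rules. We use an absolute integer $B\geqslant8$, chosen in Appendix B before $C$, and write

$$r_s=(Qs)^B,\qquad m_s=h(8/7)^s,\qquad \varepsilon_s=\frac1{2s^2},\qquad s_0=(100BQ)^2.$$

The *levels* are $s=1,\dots,S$, where $S$ is the least positive integer with $m_S\geqslant M$.

### 3.1 Reusing the Prior

The entries of $Y$ that we consult depend on entries consulted earlier. To control this dependence, we give each level its own heavily randomised *copy* of $Y$. This is randomised response (Warner, 1965), used as in adaptive data analysis (Dwork et al., 2015) and data fission (Leiner et al., 2025). For each level $s$ and ordered pair $e$, draw an independent sign $\xi_s(e)\in\{-1,1\}$ with mean $\varepsilon_s$, and set

$$Z_s(e)=\tfrac12+\xi_s(e)\,\{Y(e)-\tfrac12\}/\varepsilon_s.$$

**Lemma 3.2.** *Conditionally on any collection of copies, the entries of $Y$ are independent and each is wrong with probability at most $12p$. If $Z_s$ is not in the collection, its entries are conditionally independent, lie in an interval of length $1/\varepsilon_s$, and have conditional means within $12p$ of the entries of $R$.*

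*Proof.* See Appendix A.

### 3.2 Naming Parent Sets

We first show how to discard a quarter of a suitable family of candidates. We then repeat this step to obtain a short code for the true parent sets.

A *group* for $v$ at level $s$ consists of $r=r_s$ distinct candidates. Each has a designated subset, its *petal*, and the petals are pairwise disjoint. Let $U$ be their union. For $x\in U\cup\{v\}$, let $\phi_x$ be the table equal to $1/r$ on $\{x\}\times U$ and to zero elsewhere. With the entrywise inner product, $\rho(x)=\langle\phi_x,R\rangle$ is the number of descendants of $x$ in $U$, divided by $r$.

Given estimates $\hat\rho$, a member of the group *fails* if its petal contains a node $u$ with $\hat\rho(u)<\hat\rho(v)-1/8$. To *prune* the group, remove $r/4$ failing members if there are that many. Otherwise remove the $r/4$ members with the lowest scores.

**Lemma 3.3.** *Assume (A1). Suppose that a group contains $\Pi_v$, that no member has a descendant of $v$ outside its petal, and that $|\hat\rho-\rho|\leqslant1/16$ on $U\cup\{v\}$. Then pruning keeps $\Pi_v$.*

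*Proof.* See Appendix A.

Because of hubs, one block of errors can spoil the estimates at many nodes. We therefore allow corrections that carry over from one node to the next, in the spirit of Hardt and Rothblum (2010).

The *decoder* takes a sequence of at most $L$ distinct nodes and a *message*, which supplies the answers and choices requested below. It keeps correction tables $W_1,\dots,W_S$, set to zero at the start of the sequence. For each node $v$ in turn, it starts from the list $\mathcal C_v$ and performs these steps for $s=S,\dots,1$.

1. **Grouping.** All members of the list start ungrouped.
   - If $s>s_0$, then while more than $d!\,r_s^d$ members are ungrouped, find $r_s$ of them whose pairwise intersections all equal the same kernel. They form a group, whose petals are their parts outside the kernel.
   - If $s\leqslant s_0$, set $F=\emptyset$ and make $d$ passes. In a pass, take a maximal family of ungrouped members whose parts outside $F$ are pairwise disjoint. If it has at least $r_s$ members, make $r_s$ of them a group with those parts as petals, and repeat. Otherwise, *ask* whether each node in those parts is a descendant of $v$, and add these nodes to $F$. Then discard the ungrouped members that contain a node answered "yes", and end the pass. After the last pass, discard all but the $h$ best ungrouped members.
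2. **Override.** The message may name a member of a group, a node $x\in U\cup\{v\}$ for that group, and a sign $\sigma$. In that case the decoder outputs that member, replaces $W_s$ by $W_s-\eta_s\sigma\phi_x$ with $\eta_s=r_s/(32d)$, and moves to the next node.
3. **Pruning.** Otherwise, it prunes every group using $\hat\rho(x)=\langle\phi_x,Z_s+W_s\rangle$.

If no override occurs, the message selects the output from the final list. A repeated question receives its earlier answer and is counted once. Messages that request an impossible step are ignored.

A message is *short* if the levels of its overrides sum to at most $L$, and at most $L$ of its answers disagree with $Y$. Parent sets are *encodable* along a node sequence if some short message produces them. The decoder itself reads only the copies; $Y$ enters directly only in the definition of a short message.

A *position* is a rooted tree on a set $K$ of at most $L$ nodes, with two candidates declared at each node, one by each player. Every non-root node must belong to one of the two sets declared at the node to which it is attached. The *order* of a position is its breadth-first order, with siblings sorted by a fixed ordering of $V$. A position is *legal* if each player's sets are encodable along this order.

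**Proposition 3.4.** *The legal positions, and the short messages for any given sequence, number $Q^{O(L)}$ and can be listed in time $Q^{O(L)}M^{O(1)}$. Assume (A1) and $p\leqslant Q^{-C}$ with $C$ large enough. Then there is a set $\mathcal A$ of $Q^{O(L)}$ positions, determined by the copies and $\mathcal G_T$, such that with probability at least $1-3\delta/4$:*

*(i) every legal position belongs to $\mathcal A$;*

*(ii) the true parent sets are encodable along every one-node sequence, and along every sequence obtained by inserting a new node into the order of a legal position with fewer than $L$ nodes.*

*Proof.* See Appendix B.

### 3.3 Settling Disputes

The game below follows a wrong claim to further wrong claims, as do the critical clause trees of Paturi et al. (2005). Computing through a game between two provers goes back to Chandra et al. (1981) and Feige and Kilian (1997). The specific difficulty here is acyclicity, since a cycle may be far longer than the part of the DAG that the players disclose.

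The game for $(v,\Pi)$ starts from $K=\{v\}$. Player 1 declares $\Pi$, and player 2 declares any candidate. Every declaration must leave that player's sets encodable along the current order, possibly with a new message. A player with no valid move loses.

While $|K|<L$, they play a *round*. Let $f^1$ and $f^2$ be the total scores of their declared sets. If $f^2>f^1+\Gamma$, player 1 is the *attacker*; otherwise player 2 is. The other player is the *responder*. Let $H$ consist of the arcs into $K$ declared by the responder.

1. The attacker names a set $J$ of arcs $a\to u$, with $a\in K$ and $u\notin K$ the tail of an arc of $H$, such that $H\cup J$ has a directed cycle. The responder picks one arc $a\to u$ of $J$. Set $z=u$, and attach it to the first node of $K$ at which the responder declared it as a parent.
2. Add $z$ to $K$. The attacker and then the responder declare sets for $z$. If $|K|=L$, set $g=a$ and go to step 4.
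3. The attacker picks a node $g$ from their own set at $z$, with $g=a$ or $g\notin K$. The responder either stops or, if $g\neq a$, may continue. Continuing attaches $g$ to $z$ and returns to step 2 with $z=g$.
4. For every node $y$ added in this round, the pair $(g,y)$ becomes *disputed*. The attacker claims $R(g,y)=1$ and the responder claims $R(g,y)=0$.

When $|K|=L$ there are $L-1$ distinct disputed pairs, one for each non-root node. Player 1 wins if $Y$ supports more than half of their claims, and player 2 wins otherwise. The algorithm returns

$$\Lambda_v=\{\Pi\in\mathcal C_v:\text{player 1 has a winning strategy in the game for }(v,\Pi)\}.$$

**Lemma 3.5.** *Assume (A2) and conclusion (ii) of Proposition 3.4. If $\Pi=\Pi_v$, player 1 has a strategy that always provides a valid move and makes only true claims. If $\Pi$ is not plausible for $v$, player 2 has such a strategy.*

*Proof.* See Appendix C.

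## 4 Applications

We now apply Theorem 3.1 to point estimation, to uncertainty about causal effects, and to a prior given as a DAG.

### 4.1 Exact MAP Learning

**Corollary 4.1.** *Suppose that $\mathcal G_T$ maximises $f$ and that all maximisers are Markov equivalent. Given a causal prior with error rate at most $(2d)^{-C}$, the equivalence class of $\mathcal G_T$ can be computed in time $(M/\delta)^{O(1)}$ with probability at least $1-\delta$. If the maximiser is unique, $\mathcal G_T$ itself is recovered.*

*Proof.* See Appendix D.

Some comments help to place this result.

- *The prior is what makes the problem easy.* Learning is NP-hard for integer scores and $d=3$ (Ganian and Korchemna, 2021). Scaling the scores and adding small random integers makes one of the optima unique with probability at least $1/2$ (Mulmuley et al., 1987). Hence the same guarantee without $Y$ would imply $\mathsf{NP}=\mathsf{RP}$.
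- *No statistical guarantee is lost.* For a score-equivalent score, the algorithm succeeds whenever exhaustive search uniquely identifies the true class, except with probability $\delta$. It therefore inherits results that do not need faithfulness, such as those under the sparsest Markov representation assumption (Raskutti and Uhler, 2018).
- *The in-degree may grow.* If the candidate families are closed under taking subsets, we can take $d\leqslant\log_2M$, so an inverse polylogarithmic error rate suffices.
- *Weak sources can be combined.* By entrywise majority, $O(\gamma^{-2}\log 2d)$ independent tables with error rate $1/2-\gamma$ also suffice, whatever the value of $N$.

### 4.2 Uncertainty About Causal Effects

In finite samples the true DAG is often not the MAP DAG. For Bayesian scores, however, (A2) holds with high probability for a modest slack.

**Corollary 4.2.** *Let $f(\mathcal G)=\log\operatorname{P}(\mathcal D\mid\mathcal G)+\log\operatorname{P}(\mathcal G)$, with both terms decomposable. Suppose that each local term of the log prior has range at most $\kappa$. Let the data $\mathcal D$ follow the marginal distribution $\operatorname{P}(\cdot\mid\mathcal G_T)$, independently of a causal prior with error rate at most $(2dh)^{-C}$. For $\alpha\in(0,1)$, take*

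$$\Gamma=L(\kappa+\log M)+\log(1/\alpha).$$

*Then, with probability at least $1-\alpha-\delta-\operatorname{P}\{\text{(A1) fails}\}$, every $\Lambda_v$ contains $\Pi_v$, and every listed set belongs to a DAG whose posterior odds against $\mathcal G_T$ are at least $e^{-\Gamma}$.*

*Proof.* See Appendix D.

The true parents of $v$ identify its effect on every other node. Adjusting for each member of $\Lambda_v$, as in Maathuis et al. (2009), thus gives sets of effect functionals that contain the true ones for all pairs at once. The second conclusion keeps the lists within a version of Occam's window (Madigan and Raftery, 1994). Neither conclusion requires the equivalence class to be identifiable.

### 4.3 Prior DAGs with Arbitrary Errors

The table of a single prior DAG has dependent errors. Theorem 3.1 still applies, at a cost determined by their number.

**Corollary 4.3.** *Let the scores be as in Corollary 4.1. Suppose that we are given a DAG $\mathcal G_0$ and a bound $m$ on the number of ordered pairs whose ancestral relation differs between $\mathcal G_0$ and $\mathcal G_T$. Then the conclusion of Corollary 4.1 holds with running time $(2d)^{O(m)}(M/\delta)^{O(1)}$.*

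*Proof.* See Appendix D.

## 5 Discussion and Conclusions

Prior knowledge of causal pathways can change the complexity of structure learning. Under (A1) and (A2), a table with a small rate of independent errors suffices for polynomial-time learning over an unrestricted search space. The tolerable rate depends only on $d$ and $h$, so it is unaffected by the size of the network, its depth or its hubs.

The result has clear limits. The constant $C$ and the exponent of the running time given by our proof are very large, so the algorithm establishes tractability but is not a practical method. The table must cover all pairs, and outside Corollary 4.3 its errors must be independent. When inequivalent DAGs tie, we return lists of parent sets and do not assemble them into one optimal DAG. We do not sample from the posterior.

Two questions seem the most pressing. We do not know whether the error rate must decrease with $d$ at all. Nor do we know whether a simple local search can match the guarantee of the game.

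## References

Attias, I., Gao, X. and Reyzin, L. (2025). Learning-augmented algorithms for Boolean satisfiability. arXiv:2505.06146.

Bampis, E., Escoffier, B., Fotakis, D., Patsilinakos, P. and Xefteris, M. (2025). Polynomial time learning-augmented algorithms for NP-hard permutation problems. arXiv:2502.00841.

Borboudakis, G. and Tsamardinos, I. (2013). Scoring and searching over Bayesian networks with causal and associative priors. *UAI*.

Braverman, M. and Mossel, E. (2008). Noisy sorting without resampling. *SODA*.

Chandra, A., Kozen, D. and Stockmeyer, L. (1981). Alternation. *J. ACM*, 28.

Chickering, D. M. (1996). Learning Bayesian networks is NP-complete. In *Learning from Data*. Springer.

Chickering, D. M., Heckerman, D. and Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard. *JMLR*, 5.

Choo, D., Gouleakis, T. and Bhattacharyya, A. (2023). Active causal structure learning with advice. arXiv:2305.19588.

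Cohen-Addad, V., d'Orsi, T., Gupta, A., Lee, E. and Panigrahi, D. (2024). Max-Cut with ε-accurate predictions. arXiv:2402.18263.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. *STOC*.

Erdős, P. and Rado, R. (1960). Intersection theorems for systems of sets. *J. London Math. Soc.*, 35.

Feige, U. and Kilian, J. (1997). Making games short. *STOC*.

Ganian, R. and Korchemna, V. (2021). The complexity of Bayesian network learning: revisiting the superstructure. *NeurIPS*. arXiv:2602.10253.

Ghoshal, S., Makarychev, K. and Makarychev, Y. (2024). Constraint satisfaction problems with advice. arXiv:2403.02212.

Hardt, M. and Rothblum, G. (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.

Harviainen, J., Parviainen, P. and Sharma, V. S. (2026). Learning Bayesian and Markov networks with an unreliable oracle. arXiv:2603.09563.

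Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*, 58.

Koivisto, M. and Sood, K. (2004). Exact Bayesian structure discovery in Bayesian networks. *JMLR*, 5.

Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. *JASA*, 120.

Maathuis, M., Kalisch, M. and Bühlmann, P. (2009). Estimating high-dimensional intervention effects from observational data. *Ann. Statist.*, 37.

Madigan, D. and Raftery, A. (1994). Model selection and accounting for model uncertainty in graphical models using Occam's window. *JASA*, 89.

Mulmuley, K., Vazirani, U. and Vazirani, V. (1987). Matching is as easy as matrix inversion. *Combinatorica*, 7.

Ordyniak, S. and Szeider, S. (2013). Parameterized complexity results for exact Bayesian network structure learning. *JAIR*, 46.

Paturi, R., Pudlák, P., Saks, M. and Zane, F. (2005). An improved exponential-time algorithm for k-SAT. *J. ACM*, 52.

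Raskutti, G. and Uhler, C. (2018). Learning directed acyclic graph models based on sparsest permutations. *Stat*, 7.

Scutari, M., Sato, N., Kawano, S., Yamaguchi, R. and Imoto, S. (2026). A causal energy prior for learning directed acyclic graphs. arXiv:2611.33225.

Verma, T. and Pearl, J. (1990). Equivalence and synthesis of causal models. *UAI*.

Warner, S. (1965). Randomized response: a survey technique for eliminating evasive answer bias. *JASA*, 60.

# Supplementary Material

## Appendix A: The Copies and the Pruning Rule

*Proof of Lemma 3.2.* The vectors $(Y(e),Z_1(e),\dots,Z_S(e))$ are independent across pairs $e$, and conditioning on some of their coordinates preserves this independence. Observing copies multiplies the odds that $Y(e)$ is wrong by at most

$$\prod_s\frac{1+\varepsilon_s}{1-\varepsilon_s}\leqslant\exp\Big(3\sum_s\varepsilon_s\Big)\leqslant e^{\pi^2/4}<12.$$

The conditional error probability is therefore at most $12p/(12p+1-p)\leqslant12p$. If $Z_s$ is not observed, its signs are independent of $Y$ and of the observed copies. Hence $Z_s(e)$ and $Y(e)$ have the same conditional mean. The range of $Z_s(e)$ follows from its definition. ∎

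*Proof of Lemma 3.3.* If $u\in\Pi_v$, every descendant of $v$ is a descendant of $u$. Thus $\rho(u)\geqslant\rho(v)$ and $\hat\rho(u)\geqslant\hat\rho(v)-1/8$, so $\Pi_v$ does not fail. It remains to show that if $\Pi_v$ is among the $r/4$ lowest-scoring members, then at least $r/4$ members fail.

In that case $3r/4$ other members score at least as well as $\Pi_v$. By (A1) and $r\geqslant8h$, at least $r/2$ of them contain a descendant of $v$, which must lie in the petal. Choose one descendant from each of $r/2$ such petals. They are distinct, and we list them as $u_1,\dots,u_{r/2}$ in a topological order of $\mathcal G_T$.

The descendants of $u_i$ are descendants of $v$ and do not include $u_1,\dots,u_i$. Hence $\rho(u_i)\leqslant\rho(v)-i/r$. For $i>r/4$ this gives

$$\hat\rho(u_i)<\hat\rho(v)-\tfrac14+\tfrac18,$$

so the corresponding $r/4$ members fail. ∎

## Appendix B: Proof of Proposition 3.4

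We first bound the lists and count the messages. We then construct a message that produces the true parent sets, and show that it is short.

### B.1 Sizes of the Lists

We use the sunflower lemma (Erdős and Rado, 1960). It states that among more than $d!\,r^d$ distinct sets of size at most $d$, there are $r$ whose pairwise intersections are all equal. Its greedy proof finds them in polynomial time, so the grouping step is well defined.

We claim that, for any message, the list entering level $s$ has at most $m_s$ members, and the final list has at most $m_0=h$. This holds at level $S$, and we proceed downwards.

If $s>s_0$, then $Q\leqslant s$ and

$$\log(2\,d!\,r_s^d)\leqslant(2B+1)d\log s\leqslant3BQ\sqrt s\leqslant\frac{3s}{100}\leqslant s\log\frac87.$$

So at most $m_s/2$ members remain ungrouped. Pruning leaves at most $\frac34m_s+\frac14\cdot\frac{m_s}2=m_{s-1}$ members.

If $s\leqslant s_0$ and no group is formed, at most $h\leqslant m_{s-1}$ members remain. If a group is formed, then $m_s\geqslant r_s\geqslant8h$, and at most $\frac34m_s+h\leqslant m_{s-1}$ remain. This proves the claim.

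Each pass asks at most $dr_s$ questions. Hence each node has at most $q=s_0d^2r_{s_0}=Q^{O(1)}$ questions. The questions along a sequence concern distinct ordered pairs $(v,u)$.

### B.2 Counting Positions

Give each node of a position $2d$ slots, listing the members of its two declared sets. The *shape* of the tree records which slots lead to attached nodes. A shape on $k$ nodes selects $k-1$ of $2dk$ slots, so there are $Q^{O(L)}$ shapes.

A *description* consists of a root, a shape and two messages, each with override levels summing to at most $L$. It determines at most one position: decode both sets at the current node, read the attached nodes from the shape, and proceed in breadth-first order.

Fix a binary reference table and an integer $j\geqslant L$. Consider the descriptions in which each message has at most $j$ answers that differ from the reference table. There are $Q^{O(j)}$ of them, because:

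- there are $N\leqslant Q^L$ roots;
- for each message, the override levels can be assigned to the nodes in at most $\binom{2L}{L}\leqslant4^L$ ways;
- an override at level $s$ has at most $2m_s(dr_s+1)=Q^{O(s)}$ possible contents;
- the final selections of a message can be made in at most $h^L$ ways;
- its answers are fixed by a subset of at most $j$ of $qL$ question numbers, which gives at most $(eq)^j$ choices.

Taking the reference table to be $Y$ and $j=L$ proves the counting and listing claims.

Now take the reference table to be $R$, and call an answer *false* if it differs from $R$. Let $\mathcal A$ be the set of positions that have a description with at most $2L$ false answers per message. It has size $Q^{O(L)}$ and is determined by the copies and $\mathcal G_T$.

To prove (i), condition on all copies. Consider a description in which the larger of the two numbers of false answers is $j>2L$. If both messages are short, at least $j-L\geqslant j/2$ of those $j$ false answers agree with $Y$, so $Y$ is wrong at the corresponding pairs. By Lemma 3.2 this has probability at most $2^j(12p)^{j/2}$. Thus (i) fails with probability at most

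$$\sum_{j>2L}Q^{O(j)}(48p)^{j/2}\leqslant\tfrac14Q^{-L}\leqslant\tfrac14\delta$$

when $C$ is large enough.

### B.3 The Honest Message

For a given node sequence, the *honest message* answers all questions truthfully. It overrides at level $s$ exactly when $\Pi_v$ lies in a group for which $|\hat\rho(x)-\rho(x)|>1/16$ for some $x$. It then names $\Pi_v$, the first such $x$, and the sign of $\hat\rho(x)-\rho(x)$. If it never overrides at $v$, it selects $\Pi_v$ from the final list.

We check that $\Pi_v$ is never removed. Suppose first that it lies in a group. For $s>s_0$, the kernel is a subset of $\Pi_v$ and so contains no descendant of $v$. For $s\leqslant s_0$, the nodes of a member outside its petal have all been truthfully answered "no". In both cases Lemma 3.3 applies unless there is an override.

Suppose next that $\Pi_v$ stays ungrouped. Only levels $s\leqslant s_0$ discard such members. By maximality, each pass adds to $F$ a node of every ungrouped member not yet contained in $F$. After $d$ passes, all surviving ungrouped members are contained in $F$, and hence contain no descendant of $v$. The set $\Pi_v$ is one of them, and by (A1) it is among the $h$ best.

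So the honest message produces the true parent sets. Let $\mathcal N$ consist of the one-node sequences and of the sequences of length at most $L$ obtained by inserting a new node into the order of a position in $\mathcal A$. Given (i), conclusion (ii) follows if the honest message is short for every sequence in $\mathcal N$.

Its answers are easy to control. Conditionally on all copies, $\mathcal N$ is a fixed set of $Q^{O(L)}$ sequences, and the at most $qL$ questions along each are fixed. A truthful answer disagrees with $Y$ only where $Y$ is wrong. By Lemma 3.2, the probability that some sequence has more than $L$ disagreements is at most

$$Q^{O(L)}\binom{qL}{L}(12p)^L\leqslant\tfrac14\delta$$

when $C$ is large enough.

### B.4 The Number of Overrides

Fix a level $s$, and condition only on the copies $Z_{s'}$ with $s'>s$. The set $\mathcal N$ may depend on $Z_s$, so we first enlarge it to a set that does not.

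*The enlarged family.* Let $t=\max\{s,s_0\}$. Levels above $t$ ask no questions and read only copies on which we have conditioned. Their correction tables change only through overrides at those same levels.

For a position in $\mathcal A$, record its root, its shape and the overrides above level $t$ in its description. For every other declared set, record its index in the list left by the levels above $t$, which has at most $m_t$ members. This record and the conditioned copies determine the position, node by node.

Define $\mathcal N_s$ in the same way as $\mathcal N$, but from the positions produced by all records of this form. Then $\mathcal N\subseteq\mathcal N_s$, and $\mathcal N_s$ is fixed under our conditioning.

*Patterns.* Fix a sequence in $\mathcal N_s$ and consider its honest message. Everything that happens above level $s$ is determined by $\mathcal G_T$ and the conditioned copies, because lower levels never change the correction tables of higher ones. The level-$s$ groups, at the nodes that reach this level, are determined as well.

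A *pattern* specifies the nodes with a level-$s$ override, and the pair $(x,\sigma)$ used at each. A sequence has at most $(2dr_s+3)^L$ patterns. By the counts in Appendix B.2 and $t\leqslant ss_0$, the number of pairs formed by a sequence in $\mathcal N_s$ and a pattern is at most

$$\exp(cB^2Q^3sL),\tag{2}$$

where $c$ is an absolute constant that does not depend on $B$.

*Probability of one pattern.* Consider a pattern with $n\geqslant1$ overrides, and let $\psi_1,\dots,\psi_n$ be its tables $\sigma\phi_x$, in order. They are fixed under our conditioning. In the entrywise norms, $\|\psi_i\|_1\leqslant d$ and $\|\psi_i\|_2^2\leqslant d/r_s$.

Write $w_i=\psi_1+\dots+\psi_i$, with $w_0=0$, and let $\zeta$ be $Z_s$ minus its conditional mean. If the pattern occurs, then $W_s=-\eta_sw_{i-1}$ just before the $i$th override, and

$$\langle\psi_i,\,Z_s-\eta_sw_{i-1}-R\rangle>\tfrac1{16}.$$

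For large $C$ we have $12pd\leqslant1/32$, so Lemma 3.2 gives

$$\langle\psi_i,\zeta\rangle-\eta_s\langle\psi_i,w_{i-1}\rangle>\tfrac1{32}.$$

We sum over $i$, using $2\sum_i\langle\psi_i,w_{i-1}\rangle=\|w_n\|_2^2-\sum_i\|\psi_i\|_2^2$ and $\eta_s\|\psi_i\|_2^2\leqslant1/32$. This gives

$$\langle w_n,\zeta\rangle-\frac{\eta_s}2\|w_n\|_2^2>\frac n{64}.\tag{3}$$

Hoeffding's (1963) lemma states that a centred variable $X$ with range of length $b$ satisfies $\operatorname{E}e^{\lambda X}\leqslant e^{\lambda^2b^2/8}$. With Lemma 3.2, it yields

$$\operatorname{E}\exp\{\lambda\langle w_n,\zeta\rangle\}\leqslant\exp\{\lambda^2\|w_n\|_2^2/(8\varepsilon_s^2)\}.$$

At $\lambda=4\eta_s\varepsilon_s^2$ the right-hand side equals $\exp\{\lambda\eta_s\|w_n\|_2^2/2\}$. By Markov's inequality, (3) has conditional probability at most

$$\exp\Big(-\frac{\lambda n}{64}\Big)=\exp\Big(-\frac{n\,r_s}{2048\,d\,s^4}\Big).\tag{4}$$

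This bound holds however much the tables $\psi_i$ overlap, which is what allows for hubs.

*The union bound.* Choose $B$ so that $2^{B-8}\geqslant4096(cB^2+3)$. Since $Qs\geqslant2$, for $n>L/(2s^3)$ we have

$$\frac{n\,r_s}{2048\,d\,s^4}\geqslant\frac{L(Qs)^B}{4096\,Q\,s^7}\geqslant(cB^2+3)Q^3sL.$$

By (2) and (4), the probability that some sequence in $\mathcal N$ has more than $L/(2s^3)$ honest overrides at level $s$ is at most $\exp(-3Q^3sL)\leqslant2^{-s}Q^{-L}/4$. Summing over $s$ gives at most $\delta/4$. Outside this event, the override levels of each honest message sum to at most

$$\sum_s s\cdot\frac{L}{2s^3}\leqslant\frac{\pi^2}{12}L<L.$$

The exceptional events in Appendices B.2, B.3 and B.4 have total probability at most $3\delta/4$. ∎

## Appendix C: The Game

*Proof of Lemma 3.5.* Call the player in question honest. The honest player always declares the true parent set. Attaching a leaf changes the breadth-first order only by inserting that leaf, so these declarations are valid by conclusion (ii) of Proposition 3.4.

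*The honest player responds.* Fix a topological order $\prec$ of $\mathcal G_T$. All arcs of $H$ respect it and $H\cup J$ has a cycle, so some arc $a\to u$ of $J$ has $u\prec a$. The player picks this arc. In step 3, the player continues if $g\prec u$ and stops otherwise. Continuing is allowed, because $g\prec u$ implies $g\neq a$.

Every node $y$ added in the round then satisfies $y\preceq u$. The final $g$ satisfies $u\prec g$, including when the round ends with $|K|=L$ and $g=a$. Hence $R(g,y)=0$, as the player claims.

*The honest player attacks.* Form a directed graph $\mathcal G'$ with the responder's sets on $K$ and the true parent sets elsewhere. It differs from $\mathcal G_T$ at fewer than $L$ nodes. We show that it has a cycle.

- If player 1 is honest, then $f^2>f^1+\Gamma$. So $f(\mathcal G')>f(\mathcal G_T)+\Gamma$, and by (A2) the graph $\mathcal G'$ is not a DAG.
- If player 2 is honest, then $f^1\geqslant f^2-\Gamma$. So $f(\mathcal G')\geqslant f(\mathcal G_T)-\Gamma$, and $\mathcal G'$ has the parent set $\Pi$ at $v$. Since $\Pi$ is not plausible, $\mathcal G'$ is not a DAG.

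Take a simple directed cycle of $\mathcal G'$. It meets $K$, because arcs into nodes outside $K$ belong to $\mathcal G_T$. Each maximal stretch of the cycle outside $K$, together with the node preceding it, is a path $a\to z_1\to\dots\to z_k=u$ of $\mathcal G_T$. Here $a\in K$, and $u$ is the tail of an arc of $H$.

The player puts into $J$ the arc $a\to u$ for each stretch, so that $H\cup J$ has a cycle. If there are no stretches, $J$ is empty and the responder has no move. Otherwise, in step 3 the player follows the selected stretch backwards. Each predecessor is a true parent, and it is either $a$ or not yet in $K$, so these moves are valid. Wherever the round ends, $g$ precedes all the added nodes on a path of $\mathcal G_T$. Hence $R(g,y)=1$, as the player claims. ∎

*Proof of Theorem 3.1.* Consider a given position. The disputed pairs and their claimants are determined by the last node added, the node $a$ of the last round, and three items for each non-root node $z$:

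- who was attacking when $z$ was added;
- which slot the attacker picked at $z$;
- whether the round ended at $z$.

So each position admits at most $L^2(4d)^L=Q^{O(L)}$ systems of disputes.

*Correctness.* Condition on all copies. The positions in $\mathcal A$ with $L$ nodes then yield a fixed collection of $Q^{O(L)}$ sets, each of $L-1$ distinct pairs. By Lemma 3.2 and $L\geqslant2$, the probability that $Y$ is wrong on at least half of one of these sets is at most

$$Q^{O(L)}\,2^L(12p)^{L/4}\leqslant\tfrac14\delta$$

when $C$ is large enough.

Thus, with probability at least $1-\delta$, both conclusions of Proposition 3.4 hold and $Y$ is right on more than half of the disputed pairs in every completed play of every game. On this event, a player who always has a move and makes only true claims wins. By Lemma 3.5, player 1 has a winning strategy for $(v,\Pi_v)$, so $\Pi_v\in\Lambda_v$. If $\Pi$ is not plausible, player 2 has a winning strategy, so $\Pi\notin\Lambda_v$.

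*Running time.* A state of the game consists of a legal position, the record of its rounds, and a bounded number of nodes, candidates and flags describing the current move. There are $Q^{O(L)}M^{O(1)}$ states. No play repeats a state, so backward induction determines who wins from each.

Declarations are checked by listing the short messages. The only move with too many options to list is the choice of $J$. To evaluate it, let $J^*$ be the set of all eligible arcs $a\to u$ from which the attacker wins once the responder has picked them. The attacker has a winning choice of $J$ exactly when $H\cup J^*$ has a cycle.

By (1), $N\leqslant M$ and $Q\leqslant2M^2$, the total time is $(M/\delta)^{O(1)}$. ∎

## Appendix D: Proofs from Section 4

*Proof of Corollary 4.1.* Condition (A2) holds with $\Gamma=0$. For (A1), we use the fact that two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures (Verma and Pearl, 1990).

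Suppose that a candidate $\Pi\neq\Pi_v$ contains no descendant of $v$ and scores at least $f_v(\Pi_v)$. Substituting it for $\Pi_v$ gives another optimal DAG. A node in exactly one of $\Pi$ and $\Pi_v$ is not a child of $v$, so it is adjacent to $v$ in exactly one of the two DAGs. This contradicts their equivalence. Hence (A1) holds with $h=1$.

By Theorem 3.1, each $\Lambda_v$ contains $\Pi_v$ and consists of parent sets of DAGs equivalent to $\mathcal G_T$. The skeleton is therefore the set of pairs $\{u,v\}$ such that $u$ belongs to a member of $\Lambda_v$. The v-structures at $v$ are given by the non-adjacent pairs contained in a member of $\Lambda_v$. If the optimum is unique, then $\Lambda_v=\{\Pi_v\}$. ∎

*Proof of Corollary 4.2.* At most $M^L$ DAGs are $L$-close to $\mathcal G_T$. For each of them, the Bayes factor $\operatorname{P}(\mathcal D\mid\mathcal G)/\operatorname{P}(\mathcal D\mid\mathcal G_T)$ has expectation at most one. By Markov's inequality and a union bound, all these Bayes factors are at most $M^L/\alpha$ with probability at least $1-\alpha$. The corresponding log prior odds are at most $L\kappa$, so (A2) holds on this event. The result follows by applying Theorem 3.1 conditionally on $\mathcal D$. ∎

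*Proof of Corollary 4.3.* Let $p=(2d)^{-C}$. Consider the causal prior that errs with probability $p$ at each pair where $\mathcal G_0$ is wrong, and never errs elsewhere. It equals the table of $\mathcal G_0$ with probability at least $p^m$.

Run the algorithm of Corollary 4.1 with failure probability $\delta p^m$. Conditionally on receiving the table of $\mathcal G_0$, it fails with probability at most $\delta$. Its running time is $\{M/(\delta p^m)\}^{O(1)}=(2d)^{O(m)}(M/\delta)^{O(1)}$. ∎
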